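# Training Mutual Information Learned Regressors with Nearly Optimal Sample Size: a Tame-Geometric Viewpoint of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) is the usual way to train regression systems. Yi et al. analyzed it for the mutual information learning loss, and their guarantee needs order $\epsilon^{-4}$ samples to reach gradient norm $\epsilon$. We lower this exponent for every smooth loss that is definable in an o-minimal structure, a class that includes the regularized losses of standard analytic networks. We first prove a descent inequality in which the noise term, instead of growing linearly with the number of steps, grows like an arbitrarily small power of it. We then show that SGD with weight decay toward earlier iterates finds an $\epsilon$-stationary point from $\epsilon^{-2-\kappa}$ samples, for every $\kappa>0$ and all small $\epsilon$. The exponent 2 is optimal. No convexity, Łojasiewicz exponent, higher derivative or smoothness of the sample losses is used. For SGD without weight decay we obtain the exponent $8/3$.

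## 1 Introduction

Modern regression systems are trained by following noisy gradients of a nonconvex loss, so their cost is measured by the number of examples needed to make the population gradient small. Yi et al. (2022) introduced the mutual information learned regressor (MILR) and proved a convergence theorem for training it with SGD. This paper improves the sample complexity in that theorem.

### 1.1 The Noise Floor of SGD

Let the loss be $s$-smooth, with initial gap $\Delta$ and gradient noise of size $\sigma$. Theorem 4.1 of Yi et al. reaches mean squared gradient $\epsilon^2$ in about $s\Delta/\epsilon^2$ iterations, provided each gradient estimate is accurate to order $\epsilon$. Their Theorem 4.3 supplies this accuracy with batches of about $\sigma^2/\epsilon^2$ examples. The total is the product $s\Delta\sigma^2/\epsilon^4$.

The product arises because the analysis charges for the noise at every step, as though noise could push the iterate uphill indefinitely. We show that this cannot happen on a landscape of bounded geometric complexity.

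### 1.2 Anchored SGD

Our main result replaces the product by nearly the sum,
$$\left(\frac{s\Delta+\sigma^2\log(2/\delta)}{\epsilon^2}\right)^{1+\kappa},$$
where $\delta$ is the failure probability. The algorithm evaluates one gradient per example and stores a bounded number of earlier iterates, called anchors. We add one hypothesis, definability, and the bound holds once $\epsilon$ is below a threshold that depends on the loss and on $\kappa$.

### 1.3 Related Works

The first line of work concerns dimension-free bounds. Ghadimi and Lan (2013) proved the $\epsilon^{-4}$ rate. Arjevani et al. (2023) showed that it is optimal under bounded variance, using instances whose size grows as $\epsilon\to0$. A Lipschitz Hessian gives $\epsilon^{-3.5}$ (Cutkosky and Mehta, 2020), and mean-square smooth sample gradients give $\epsilon^{-3}$ (Fang et al., 2018). Recent parameter-free methods retain the exponents 4 and 3 (Zhao et al., 2026; Jiang et al., 2026).

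The closest line of work uses the Kurdyka–Łojasiewicz inequality (Kurdyka, 1998; Tadić, 2015). Suppose $\|\nabla\mathcal L\|\ge c(\mathcal L-\inf\mathcal L)^\vartheta$ with $\vartheta\in[1/2,1)$. The SGD bound of Fatkhullin et al. (2022) reaches the loss gap $\epsilon^{1/\vartheta}$, which corresponds to gradient scale $\epsilon$, after $\epsilon^{-(4-1/\vartheta)}$ samples. This exponent tends to 3 as $\vartheta\to1$. They reach exponent 2 by variance reduction, which needs mean-square smoothness and two gradients per example. We need neither, and we allow saddle points and nonglobal minima. For convex losses, nearly $\epsilon^{-2}$ samples suffice by recursive regularization (Allen-Zhu, 2018; Foster et al., 2019). Our anchors are taken from that method.

The proofs also borrow from geometry and analysis. Projecting gradient dynamics onto strata follows Bolte et al. (2007) and Davis et al. (2020). Our test fields are Hölder analogues of the stratified fields of Mostowski (1985); Lai and Song (2025) used Lipschitz stratifications to study subgradient sequences. Theorem 3.2 is modeled on the quantitative Sard theorem of Yomdin (1983). We also use the bisection argument behind Young's integral (Young, 1936) and rescaling at a worst window (Simon, 1997).

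This paper makes three contributions. The first is a descent inequality for SGD with no linearly accumulating noise term. The second is the nearly optimal sample complexity above, for all smooth definable losses. The third is the exponent $8/3$ for the unmodified algorithm of Yi et al., whatever the Łojasiewicz exponent. Proofs are collected in the Appendix.

## 2 Mutual Information Learning Loss as a Tame Function

Write $\theta=(\theta_{Y|X},\theta_Y)\in\mathbb R^m$ for all the weights. The MILR objective is $\mathcal L(\theta)=\mathbb E\,\ell(\theta;X,Y)$, where
$$\ell(\theta;X,Y)=-\lambda_{ent}\log q_Y(Y;\theta_Y)-\log q_{Y|X}(Y|X;\theta_{Y|X}).$$
Fix $\theta_0$ and $\Delta>0$ with $\mathcal L(\theta_0)-\inf\mathcal L\le\Delta$, and put $\Omega=\{\theta:\mathcal L(\theta)<\mathcal L(\theta_0)+\Delta\}$. Our results hold for any loss with the following properties.

* **(A1)** $\nabla\mathcal L$ is $s$-Lipschitz.
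* **(A2)** For $\theta\in\Omega$, the sample gradient is unbiased and $\|\nabla\ell(\theta;X,Y)-\nabla\mathcal L(\theta)\|\le\sigma$ almost surely.
* **(A3)** The restriction $\mathcal L|_\Omega$ is definable in an o-minimal structure on the real field.

Assumption (A1) is that of Yi et al., and (A2) follows from the bound on the scores used in their concentration proof. Assumption (A3) is the additional one.

An o-minimal structure is a collection of subsets of Euclidean spaces that contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ must be finite unions of intervals, where points count as intervals. A function is definable, or tame, if its graph belongs to the collection (van den Dries, 1998).

If $\mathcal L$ is analytic and $\Omega$ is bounded, then (A3) holds. An example is a tanh, sigmoid, softplus or GELU network with Gaussian heads, an analytic variance map bounded away from zero, compactly supported data and a quadratic weight penalty. In this example (A2) is automatic. So is (A1), after flattening $\mathcal L$ above the level $\mathcal L(\theta_0)+\Delta$, which changes nothing on $\Omega$.

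For bounded $\Omega$, (A3) also holds for the corresponding ReLU networks when the data have a compactly supported semialgebraic density (Cluckers and Miller, 2011). There the sample gradients are discontinuous.

## 3 Descent without a Noise Floor

Let $\mathcal F$ be the family of functions
$$x\mapsto c_1\mathcal L(x'+c_2x)+c_3\|x\|^2+\langle v,x\rangle+c_4,\qquad c_1,c_2>0,$$
each with domain $\{x:x'+c_2x\in\Omega\}$. By (A3), this family is definable jointly in $x$ and its parameters.

Fix $\alpha\in(1/2,3/4]$. Let $\eta,A>0$, and let $F\in\mathcal F$ be given by a formula that is $(1/\eta)$-smooth on $\mathbb R^m$. An *$(\eta,A)$-trajectory* of $F$ of length $k$ is a sequence $x_0,\dots,x_k$ in its domain such that
$$x_{t+1}=x_t-\eta(\nabla F(x_t)+\xi_t),\qquad \Big\|\sum_{t=a}^{b-1}\xi_t\Big\|\le A(b-a)^\alpha\quad(0\le a<b\le k).$$
This notion is deterministic. Under (A2), SGD satisfies the noise condition with high probability for $A$ equal to $\sigma$ times a logarithmic factor.

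With $u=x_{t+1}-x_t$, smoothness gives $F(x_{t+1})-F(x_t)\le-\|u\|^2/(2\eta)+A\|u\|$. Hence
$$F(x_{t+1})-F(x_t)+\frac{\|x_{t+1}-x_t\|^2}{4\eta}\le\eta A^2.\tag{1}$$
Summing (1) gives a noise term linear in $k$. For tame functions it is much smaller.

**Theorem 3.1** (Descent Inequality for Tame Losses). *There is $C_1=C_1(\mathcal F,\alpha)\ge1$ such that every $(\eta,A)$-trajectory of every $F\in\mathcal F$ satisfies*
$$F(x_k)-F(x_0)+\frac{\|x_k-x_0\|^2}{4\eta k}\le C_1\eta A^2k^{2\alpha-1}.$$

Since $\alpha$ may be arbitrarily close to $1/2$, a long run raises the loss by little more than $\eta\sigma^2$. The next result shows that a long run can be held up at only a few levels of the loss.

**Theorem 3.2** (Number of Stalling Levels). *There is $C_2=C_2(\mathcal F,\alpha)$ with the following property. Let $F\in\mathcal F$, $d>0$ and $M\ge1$, and let $u_1,\dots,u_{M+1}$ be numbers with $u_i-u_{i+1}\ge d$. Suppose that for each $i\le M$ some $(\eta,A)$-trajectory of length $k$ has $F(x_0)=u_i$ and $F(x_k)\ge u_{i+1}-d$, and that all these trajectories lie in one ball of radius $R$. If*
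$$\eta A^2k^{2\alpha-1}\le d\qquad\text{and}\qquad\eta kd\ge C_2R^2,$$
*then $M\le C_2\log\big(2(u_1-u_{M+1})/d\big)$.*

The trivial bound is $M\le(u_1-u_{M+1})/d$. Replacing it by its logarithm is the source of our improvement.

## 4 Anchored SGD for Optimizing Mutual Information Learning Loss

Given $\epsilon>0$, $\delta\in(0,1)$ and $\kappa\in(0,1]$, define
$$Q=\frac{s\Delta+\sigma^2\log(2/\delta)}{\epsilon^2},\qquad J=\Big\lceil\frac{20}\kappa\Big\rceil,\qquad\bar\epsilon=\frac{\epsilon}{2J+9},\qquad K=\Big(\frac{4s\Delta}{\bar\epsilon^2}\Big)^{1/J},$$
$$k=\lceil Q^{1+\kappa/2}\rceil,\qquad r_j=\frac{4\Delta}{\bar\epsilon K^j},\qquad\eta_j=\frac{K^2r_j}{\bar\epsilon k}\qquad(0\le j\le J).$$

> **Algorithm 1: Anchored SGD.** Set $F_{-1}=\mathcal L$ and call $\mathrm{Descend}(0,\theta_0)$.
>
> $\mathrm{Descend}(j,\theta)$: set $\bar\theta_j=\theta$ and $F_j=F_{j-1}+\frac{\bar\epsilon}{2r_j}\|\cdot-\bar\theta_j\|^2$. Repeat:
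>
> 1. Take $k$ SGD steps on $F_j$ with step size $\eta_j$, using one fresh example per step. As soon as $\|\theta-\bar\theta_j\|>r_j$, return $\theta$ to the caller.
> 2. If $j=J$, stop the whole algorithm and output $\hat\theta=\theta$.
> 3. Set $\theta\leftarrow\mathrm{Descend}(j+1,\theta)$. If $\|\theta-\bar\theta_j\|>r_j$, return $\theta$ to the caller.

When the iterate stays near its anchor, the algorithm adds a tighter anchor and lowers the step size. When the iterate escapes, it drops the last anchor and raises the step size.

**Theorem 4.1** (Convergence Guarantee of Anchored SGD). *Assume (A1)–(A3) and let $\kappa\in(0,1]$. There is $C=C(\mathcal F,\kappa)$ such that the following holds whenever $s\Delta/\epsilon^2\ge C$. With probability at least $1-\delta$, Algorithm 1 stops after at most*
$$\left(\frac{s\Delta+\sigma^2\log(2/\delta)}{\epsilon^2}\right)^{1+\kappa}$$
*examples and gradient evaluations, and $\|\nabla\mathcal L(\hat\theta)\|\le\epsilon$.*

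Theorem 4.1 nearly halves the exponent of Yi et al. Its conclusion concerns a single output point, and its probability statement covers the whole execution.

The constant is uniform when $\mathcal L|_\Omega$ ranges over a definable family, such as the semialgebraic functions of a given description complexity on $\mathbb R^m$. One simply includes that family's parameters in $\mathcal F$. The constant comes from a compactness argument, and we have no explicit bound on it.

A polynomial gain remains when only the step sizes of the original algorithm are changed.

**Theorem 4.2** (Convergence Guarantee of SGD with Two Step Sizes). *Assume (A1)–(A3), let $\Omega$ be bounded, and let $\kappa\in(0,1]$. Run SGD on $\mathcal L$ with batch size one for $\lceil\log^2k\rceil$ cycles. Each cycle has $k$ steps of size $k^{-1/2}$ followed by $k$ steps of size $k^{-3/4}$. For all sufficiently large $k$, with probability at least $1-1/k$, the second half of some cycle satisfies*
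$$\frac1k\sum_t\|\nabla\mathcal L(\theta_t)\|^2\le k^{-3/4+\kappa}.$$

The resulting sample exponent is arbitrarily close to $8/3$.

## 5 Sample Complexity Lower Bound

The classical two-point argument shows that the exponent in Theorem 4.1 cannot go below 2.

**Proposition 5.1** (Lower Bound for a Gaussian Location Model). *Let $q_{Y|X}=\mathcal N(\theta,1)$, let $q_Y$ be the standard normal density, and let $\epsilon\le\sigma/16$. There are two data distributions satisfying (A1)–(A3), with $\theta_0=0$, $s=1$ and $\Delta=\sigma^2$, with the following property. Any method that uses at most $n$ examples and finds an $\epsilon$-stationary point with probability $1-\delta$ under both has*
$$n\ge\frac{\sigma^2}{192\,\epsilon^2}\log\frac1{4\delta}.$$

Thus, up to the power $1+\kappa$, finding a stationary point of a tame nonconvex loss costs no more than estimating a mean.

## 6 Conclusions

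We showed that noise cannot keep pushing SGD uphill on a tame loss. This reduces the sample complexity of training an MILR from $\epsilon^{-4}$ to $\epsilon^{-2-\kappa}$, which is optimal up to $\kappa$. We leave open an explicit bound on the constant in Theorem 4.1, and whether step sizes alone can reach the exponent 2.

## Appendix A: Missing Proofs

We use four published tools.

**(T1) O-minimal calculus** (van den Dries, 1998). First-order formulas in definable sets define definable sets, and definable families of nonempty sets have definable choice functions. In a definable family of subsets of $\mathbb R$, the number of component intervals is uniformly bounded. In a definable family of real functions of one variable, the number of $C^1$ monotone pieces is uniformly bounded.

Every definable set is a finite union of $C^1$ cells. Such a cell is a submanifold, definably diffeomorphic to an open subset of a Euclidean space. A cell in $\mathbb R^{m+1}$ is either the graph of a $C^1$ function over a $C^1$ cell of $\mathbb R^m$ or an open band over one.

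**(T2) Definability of limits** (Marker and Steinhorn, 1994). Fix a nonprincipal ultrafilter on $\mathbb N$, and say "for most $n$" when the set of such $n$ belongs to it. If the sets $E_n$ belong to one definable family, then $\{x:x\in E_n\text{ for most }n\}$ is definable. This is the statement that all types over $\mathbb R$ are definable.

**(T3) Lipschitz selection** (Fefferman and Shvartsman, 2018). There is $\Lambda=\Lambda(m)\ge1$ with the following property. Assign a nonempty compact convex subset of $\mathbb R^m$ to each point of a metric space. If every subspace of at most $2^{m+1}$ points has a 1-Lipschitz selection, then the whole space has a $\Lambda$-Lipschitz selection.

**(T4) Concentration** (Pinelis, 1994). If $S$ is a sum of $n$ martingale differences in $\mathbb R^m$, each of norm at most $\sigma$, then $\mathbb P(\|S\|\ge r)\le2e^{-r^2/(2n\sigma^2)}$.

### A.1 Two Lemmas on Test Fields

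Fix a rational $\beta\in(0,1)$ with $\alpha(1+\beta)>1$. Let $P\in\mathcal F$ and $(v,w)\in\mathbb R^m\times\mathbb R$. A *$\zeta$-lift* of $(v,w)$ on a set $W\subset\operatorname{dom}P$ is a map $\phi:W\to\mathbb R^m$ such that, for all $x,x'\in W$,
$$\|\phi(x)-v\|\le\zeta,\qquad|\langle\phi(x),\nabla P(x)\rangle-w|\le\zeta,\qquad\|\phi(x)-\phi(x')\|\le\zeta\|x-x'\|^\beta.$$

For $z\in\mathbb R^{m+1}$, let $W_P(z,\rho)=\{x\in\operatorname{dom}P:\|(x,P(x))-z\|\le\rho\}$. Call $(v,w)$ *$(\zeta,\rho)$-good for $P$ at $z$* if it has a $\zeta$-lift on every subset of $W_P(z,\rho)$ with at most $2^{m+1}$ points. This condition is definable jointly in all its parameters. By (T3) with the metric $\zeta\|x-x'\|^\beta$, a good vector has a $\Lambda\zeta$-lift on all of $W_P(z,\rho)$.

**Lemma A.1** (Lifts along a Curve). *Let $\gamma$ be a definable $C^1$ map from an open interval to $\mathbb R^{m+1}$, and let $\zeta>0$. There is an integer $N$ such that, for all $P\in\mathcal F$ and $\rho\in(0,1/2]$, the set*
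$$E=\{u:\gamma'(u)\text{ is not }(\zeta,\rho)\text{-good for }P\text{ at }\gamma(u)\}$$
*is a union of at most $N$ intervals and has measure at most $N\rho^{1-\beta}$.*

*Proof.* The number of intervals is bounded by (T1). For $u\in E$, choose points $x_1(u),\dots,x_{2^{m+1}}(u)\in W_P(\gamma(u),\rho)$, with repetition allowed, on which $\gamma'(u)$ has no $\zeta$-lift. Make this choice definably in $(P,\rho,u)$.

Consider the following scalar functions of $u$:

* the coordinates of $(x_i(u),P(x_i(u)))-\gamma(u)$;
* the functions $|c(u)|^{1-\beta}$, where $c$ is a coordinate of some $x_i-x_j$.

Each is bounded in absolute value by $(2\rho)^{1-\beta}$. After removing finitely many points, $E$ splits into a uniformly bounded number of open intervals on which these functions are $C^1$ and monotone, and on which each $c$ vanishes identically or nowhere. So the sum $\Sigma(u)$ of their absolute derivatives satisfies $\int_E\Sigma\le N'\rho^{1-\beta}$, with $N'$ independent of $P$ and $\rho$.

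Suppose $\Sigma(u)\le(1-\beta)\zeta$ at a point of one of these intervals. Set $\phi(x_i(u))=x_i'(u)$. The first two lift conditions hold because $(P\circ x_i)'=\langle x_i',\nabla P(x_i)\rangle$. The third holds because
$$|c'|=\frac{|c|^\beta}{1-\beta}\,\big|(|c|^{1-\beta})'\big|,$$
which also shows that $\phi$ is well defined. This contradicts the choice of the points. Hence $\Sigma>(1-\beta)\zeta$ almost everywhere on $E$, and the measure bound follows. ∎

For $x_0,\dots,x_k\in\operatorname{dom}P$ and $\tau>0$, put $G_t=-\frac\tau k\sum_{i<t}\nabla P(x_i)$. Call the sequence *$D$-regular of duration $\tau$* if $P(x_0)-P(x_k)\le D$ and, for all $a<b$ with $\lambda=(b-a)/k$,
$$\|(x_b-x_a)-(G_b-G_a)\|^2\le\tau D\lambda^{2\alpha},\qquad P(x_b)-P(x_a)+\frac{\|x_b-x_a\|^2}{4\tau\lambda}\le D\lambda^{2\alpha-1}.\tag{2}$$

**Lemma A.2** (Testing a Path against a Lift). *Such a sequence satisfies $|P(x_t)-P(x_0)|\le2D$, $\|x_t-x_0\|\le4\sqrt{\tau D}$ and $\|G_k\|\le5\sqrt{\tau D}$. If $(v,w)$ has a $\zeta$-lift on its points, then*
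$$|\langle v,G_k\rangle+w\tau|\le\zeta\big(\|G_k\|+\tau+C_0(\tau D)^{(1+\beta)/2}\big),\tag{3}$$
*where $C_0$ depends only on $\alpha$ and $\beta$.*

*Proof.* By (2), $P(x_0)-2D\le P(x_k)-D\le P(x_t)\le P(x_0)+D$. The bounds on $x_t-x_0$ and $G_k$ then follow from (2).

Start from the partition $\Pi_0=\{[0,k]\}$. Obtain $\Pi_j$ from $\Pi_{j-1}$ by bisecting, up to rounding, each interval of length at least 2, and stop when all lengths are 1. Then $\Pi_j$ has at most $2^j$ intervals, each with $\lambda\le2^{1-j}$. Summing (2) over $\Pi_j$ makes the values of $P$ telescope, so
$$\sum_{[a,b]\in\Pi_j}\|x_b-x_a\|^2\le8\tau2^{-j}\big(2^jD\,2^{(1-j)(2\alpha-1)}+D\big)\le24\,\tau D\,2^{j(1-2\alpha)}.$$
By the first part of (2), the same bound holds for $G$ with a larger constant.

Let $R_j=\sum_{[a,b]\in\Pi_j}\langle\phi(x_a),G_b-G_a\rangle$. Splitting $[a,b]$ at $c$ changes this sum by $\langle\phi(x_c)-\phi(x_a),G_b-G_c\rangle$. Hölder's inequality with exponents $2/\beta$, $2$ and $2/(1-\beta)$ gives
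$$|R_j-R_{j-1}|=O\big(\zeta(\tau D)^{(1+\beta)/2}\,2^{j(1-\alpha(1+\beta))}\big).$$
These bounds are summable in $j$. Finally, $R_0$ is within $\zeta\|G_k\|$ of $\langle v,G_k\rangle$, and the last sum is within $\zeta\tau$ of $-w\tau$. ∎

### A.2 Proof of Theorem 3.1

**Step 1: rescaling at a worst window.** For a window $[a,b]$ of a trajectory, consider the ratio
$$\frac{F(x_b)-F(x_a)+\|x_b-x_a\|^2/(4\eta(b-a))}{\eta A^2(b-a)^{2\alpha-1}}.$$
If the theorem fails, there are trajectories whose largest ratios $B_n$ are at least 1 and tend to infinity. Restrict each to a maximizing window, relabeled $[0,k_n]$. By (1) and Cauchy–Schwarz, $B_n\le k_n^{2-2\alpha}$, so $k_n\to\infty$.

For the $n$-th trajectory, set
$$h=\eta A^2k_n^{2\alpha-1},\qquad H=B_nh+(F(x_0)-F(x_{k_n}))_+,\qquad\omega_n=B_nh/H\le1,\qquad r=\sqrt{\eta k_nH}.$$
Rescale by
$$P_n(x)=\frac{F(x_0+rx)-F(x_0)}H,\qquad x^n_i=\frac{x_i-x_0}r,\qquad p^n_i=P_n(x^n_i).$$
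Then $P_n\in\mathcal F$. With $\lambda=(b-a)/k_n$, we have
$$\Big\|x^n_b-x^n_a+\frac1{k_n}\sum_{i=a}^{b-1}\nabla P_n(x_i^n)\Big\|\le\frac{\lambda^\alpha}{\sqrt{B_n}},\qquad p^n_b-p^n_a+\frac{\|x^n_b-x^n_a\|^2}{4\lambda}\le\omega_n\lambda^{2\alpha-1}.\tag{4}$$
The second relation is an equality on the full window, and $\omega_n+(-p^n_{k_n})_+=1$. It follows that $-2\le p^n_i\le1$ and $\|x^n_b-x^n_a\|\le4\sqrt\lambda$.

For $t\in[0,1]$, let $z(t)=(x(t),p(t))$ be the ultrafilter limit of $(x^n_{\lfloor k_nt\rfloor},p^n_{\lfloor k_nt\rfloor})$. Let $\omega$ be the limit of $\omega_n$. For $t<t'$,
$$p(t')-p(t)\le(t'-t)^{2\alpha-1},\qquad\|x(t')-x(t)\|\le4\sqrt{t'-t}.\tag{5}$$
Moreover,
$$p(1)+\|x(1)\|^2/4=\omega\ge0,\qquad\omega+(-p(1))_+=1.$$
These equations imply $p(1)+\|x(1)\|^2>0$. Otherwise the first would force $x(1)=0$ and $p(1)=\omega=0$, contradicting the second.

**Step 2: uncountably many record times.** Put $e=2x(1)$ and
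$$f(t)=p(t)+\langle e,x(t)\rangle-(\|e\|^2/4+\nu)t,$$
with $\nu>0$ so small that $f(1)>0=f(0)$. By (5), $f(t')-f(t)\le C(t'-t)^{2\alpha-1}$ for $t<t'$.

For $u\in(0,f(1))$, let $t_u=\inf\{t:f(t)\ge u\}$. The one-sided bound, applied on each side of $t_u$, gives $f(t_u)=u$. So $f$ is strictly increasing on the uncountable set $\mathcal T$ of these times.

**Step 3: a cell whose tangent vectors lift.** Let $V(z)$ be the set of vectors $(v,w)$ with the following property: for every $\zeta>0$ there is $\rho>0$ such that $(v,w)$ is $(\zeta,\rho)$-good for $P_n$ at $z$ for most $n$. Lifts can be added and scaled, so $V(z)$ is a linear subspace. By (T2), the relation $(v,w)\in V(z)$ is definable.

For a definable $C^1$ curve $\gamma$, the set $\{u:\gamma'(u)\notin V(\gamma(u))\}$ is finite. If not, it contains an interval, so a single $\zeta$ witnesses failure at infinitely many $u$. Take $N$ from Lemma A.1 and pick $N+1$ of these points. Choose $\rho$ so that $N\rho^{1-\beta}$ is smaller than their least separation. For most $n$ they all lie in the exceptional set of $P_n$, which contradicts the lemma.

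Now let $S$ be a $C^1$ cell. Apply this fact to the coordinate lines of a definable parametrization of $S$. A definable set that meets every line in a given direction finitely has empty interior. Hence the tangent space $T_zS$ lies in $V(z)$ for all $z\in S$ outside a definable set of smaller dimension.

Choose a definable set $S\subset\mathbb R^{m+1}$ of least dimension that contains $z(t)$ for uncountably many $t\in\mathcal T$. By (T1) we may take $S$ to be a $C^1$ cell. By minimality, only countably many of these times are mapped into its exceptional set. An uncountable subset of $[0,1]$ contains one of its accumulation points. We therefore obtain distinct times $t_i\to t_*$, all in $\mathcal T$, with
$$z(t_i)\in S,\qquad z_*:=z(t_*)\in S,\qquad T_{z_*}S\subset V(z_*).$$

**Step 4: the equation of motion.** Let $\tau=|t_i-t_*|$. Let $(\mathrm dx,\mathrm dp)$ be the increment of $z$ from the earlier of the two times to the later one. Since $f$ increases between them,
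$$-\mathrm dp\le\|e\|\,\|\mathrm dx\|\le4\|e\|\tau^{2\alpha-1}.$$
By (4), for most $n$ the corresponding piece of $(x^n_a)$ is $D$-regular of duration $\tau_n$, where $\tau_n\to\tau$ and $D=(2+4\|e\|)\tau^{2\alpha-1}$.

Fix $(v,w)\in T_{z_*}S$ and $\zeta>0$, and take $\rho$ from the definition of $V(z_*)$. For large $i$ and most $n$, the first part of Lemma A.2 places the piece inside $W_{P_n}(z_*,\rho)$. So (3) applies with $\Lambda\zeta$ in place of $\zeta$.

Pass to the limit in $n$. By the first part of (4), the vector $G_k$ of the piece tends to $\mathrm dx$. Also $(\tau D)^{(1+\beta)/2}=O(\tau)$, because $\alpha(1+\beta)>1$. Since $\zeta$ is arbitrary, we get, as $i\to\infty$,
$$\langle v,\mathrm dx\rangle+w\tau=o(\|\mathrm dx\|+\tau)\qquad\text{for every }(v,w)\in T_{z_*}S.\tag{6}$$

**Step 5: contradiction.** Let $S'\subset\mathbb R^m$ be the base of $S$, and let $U$ be its tangent space at $x(t_*)$. Since $x(t_i)\in S'$ and $x(t_i)\to x(t_*)$, the component of $\mathrm dx$ orthogonal to $U$ is $o(\|\mathrm dx\|)$.

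If $S$ is a band, then $T_{z_*}S=U\times\mathbb R$. By (6), both $\tau$ and $\|\mathrm dx\|$ are $o(\|\mathrm dx\|+\tau)$, which is impossible.

If $S$ is a graph, then $T_{z_*}S=\{(v,\langle g,v\rangle):v\in U\}$ for some $g\in U$. Now (6) gives $\mathrm dx=-g\tau+o(\tau)$, and hence $\mathrm dp=-\|g\|^2\tau+o(\tau)$. The increment of $f$ is therefore
$$-\big(\|g+e/2\|^2+\nu\big)\tau+o(\tau),$$
which is negative for large $i$. This contradicts Step 2. ∎

### A.3 Proof of Theorem 3.2

Take $N$ from Lemma A.1 for the vertical line $\gamma(u)=(0,u)$, $u\in\mathbb R$, and $\zeta=1/(2\Lambda)$. Fix $l\ge0$ and consider the indices $i$ with $2^ld\le u_i-u_{i+1}<2^{l+1}d$. Put $d'=2^{l+2}d$, so that each of their trajectories lowers $F$ by at most $d'$.

Let $\bar x$ be the center of the ball, and set
$$H=8C_1d',\qquad P(x)=F(\bar x+4Rx)/H.$$
Apply Theorem 3.1 to every window. It shows that each rescaled trajectory $(x_t-\bar x)/(4R)$ is $\frac18$-regular for $P$, with duration
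$$\tau=\frac{\eta kH}{16R^2}\ge C_2.$$
By Lemma A.2, it lies in $W_P((0,u_i/H),1/2)$.

If $(0,1)$ were $(\zeta,1/2)$-good for $P$ at $(0,u_i/H)$, then (3) would give $\tau\le5\sqrt\tau+C_0\tau^{(1+\beta)/2}$. Since $\beta<1$, this is false once $C_2$ is large enough.

Hence every $u_i/H$ under consideration lies in the exceptional set of Lemma A.1, which consists of at most $N$ intervals of total length at most $N$. These numbers are $1/(32C_1)$-separated, so there are at most $N(1+32C_1)$ of them. At most $1+\log_2((u_1-u_{M+1})/d)$ values of $l$ occur. Enlarging $C_2$ completes the proof. ∎

### A.4 Proof of Theorem 4.1

Put $\alpha=1/2+\kappa/16$, $A=\bar\epsilon k^{1-\alpha}/K^2$ and $n=\lfloor Q^{1+\kappa}\rfloor$. Note that $K=O_\kappa(Q^{\kappa/20})$ and $K^J=O_\kappa(Q)$. For large $C$ we therefore have
$$K\ge\max(8C_1,4C_2),\qquad k\ge3K^{J+2},\qquad Kk\le n.$$
Since $r_J=\bar\epsilon/s$, each $F_j$ is $3s$-smooth. Its restriction to $\Omega$ belongs to $\mathcal F$. Also
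$$\eta_j\le\frac{K^{J+2}}{sk}\le\frac1{3s},\qquad h_j:=\eta_jA^2k^{2\alpha-1}=\frac{\bar\epsilon r_j}{K^2}.$$

**The noise event.** Let $\xi_t$ be the gradient noise at step $t$, set to zero once the algorithm has ended or left $\Omega$. Since $(1+\kappa/2)(2-2\alpha)\ge1+5\kappa/16$, we have $A^2\ge c_\kappa Q^{\kappa/10}\sigma^2\log(2/\delta)$ for some $c_\kappa>0$. By (T4) and a union bound over at most $n^2$ windows, for large $C$ the event
$$\Big\|\sum_{t=a}^{b-1}\xi_t\Big\|\le A\sqrt{b-a}\qquad(0\le a<b\le n)$$
has probability at least $1-\delta$. We work on this event and within the first $n$ steps.

**Descent.** Call an execution of line 1 a *run*, and a completed execution of lines 1–3 a *pass*. Consider the algorithm up to any time at which all iterates have been in $\Omega$. We claim that, in a call at level $j$, every point of its runs and any point it returns satisfy
$$F_j(\theta)\le F_j(\bar\theta_j)+C_1h_j.\tag{7}$$

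For $j=J$ there is only one run, and (7) is Theorem 3.1. Suppose (7) holds at level $j+1$. A point $\theta'$ returned from that level is farther than $r_{j+1}$ from its anchor, and $F_{j+1}(\bar\theta_{j+1})=F_j(\bar\theta_{j+1})$. Therefore
$$F_j(\theta')\le F_j(\bar\theta_{j+1})+C_1h_{j+1}-\tfrac12\bar\epsilon r_{j+1}\le F_j(\bar\theta_{j+1})-\tfrac38\bar\epsilon r_{j+1}.\tag{8}$$
A run at level $j$, complete or not, raises $F_j$ by at most $C_1h_j\le\bar\epsilon r_{j+1}/8$. So every pass lowers $F_j$ by at least $d_j:=\bar\epsilon r_{j+1}/4$. This proves (7) at level $j$.

**The iterates stay in $\Omega$.** Chaining (7) through the open calls bounds the current value of $F_j$ by $\mathcal L(\theta_0)+2C_1h_0$. By (1), which uses only smoothness, the next step adds at most $\eta_jA^2\le h_0$. Since $\mathcal L\le F_j$ and $(2C_1+1)h_0=4(2C_1+1)\Delta/K^2<\Delta$, the next iterate lies in $\Omega$. By induction, all iterates do.

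The outermost call never returns. If it did, the computation in (8) would give $\mathcal L(\theta')\le\mathcal L(\theta_0)-\frac32\Delta<\inf\mathcal L$.

**Counting the steps.** Apply Theorem 3.2 to the passes of one call at level $j<J$. Take $u_i$ to be the successive values of $F_j$ at the boundaries of its passes, with $d=d_j$ and $R=r_j$. The hypotheses hold by (8) and because
$$h_j\le d_j,\qquad\eta_jkd_j=Kr_j^2/4\ge C_2r_j^2.$$
The total decrease is at most $2\Delta\le2K^Jd_j$. So a call completes at most $M_0=C_2\log(4K^J)$ passes, and it starts at most $M_0+1$ runs and $M_0+1$ inner calls.

The total number of runs is thus at most $\sum_{j=0}^J(M_0+1)^{j+1}$. This is less than $K$ for large $C$, because $J$ is fixed. Hence the algorithm stops at line 2 after fewer than $Kk\le n$ steps.

**Accuracy.** The last run $x_0,\dots,x_k=\hat\theta$ stays within $r_J$ of $x_0=\bar\theta_J$. Summing its updates gives
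$$\Big\|\frac1k\sum_{t<k}\nabla F_J(x_t)\Big\|\le\frac{r_J}{\eta_Jk}+Ak^{\alpha-1}=\frac{2\bar\epsilon}{K^2}\le\bar\epsilon.$$
By smoothness, $\|\nabla F_J(\hat\theta)\|\le\bar\epsilon+6sr_J=7\bar\epsilon$. Since $\|\hat\theta-\bar\theta_j\|\le\sum_{i\ge j}r_i\le2r_j$, each of the $J+1$ penalties has gradient norm at most $2\bar\epsilon$ at $\hat\theta$. Thus $\|\nabla\mathcal L(\hat\theta)\|\le(2J+9)\bar\epsilon=\epsilon$. ∎

### A.5 Proof of Theorem 4.2

Take $\alpha=1/2+\kappa/4$, $A=\log k$ and $h=k^{-1/2+\kappa/2}\log^2k$. Stop the noise upon leaving $\Omega$, as above. For large $k$, the following two properties hold together with probability at least $1-1/k$.

First, by (T4), every window $[a,b]$ has noise sum of norm at most $A\sqrt{b-a}$. Second, the second half of every cycle satisfies
$$-\sum_t\langle\nabla\mathcal L(\theta_t),\xi_t\rangle\le\frac14\sum_t\|\nabla\mathcal L(\theta_t)\|^2+4\sigma^2\log k.\tag{9}$$
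Indeed, Hoeffding's exponential supermartingale with parameter $1/(2\sigma^2)$ bounds the failure probability of (9) by $k^{-2}$ per cycle.

By Theorem 3.1, each half-cycle raises $\mathcal L$ by at most $C_1h$ at any of its points. Since $h\log^2k\to0$, induction with (1) keeps the iterates in $\Omega$.

Suppose every cycle lowered $\mathcal L$ by at least $d=C_1h$. Theorem 3.2 would then apply to the first halves, since $\Omega$ is bounded and $k^{1/2}d\to\infty$. It would bound the number of cycles by $O(\log k)$, a contradiction. So some cycle lowers $\mathcal L$ by less than $C_1h$, and its second half lowers it by less than $2C_1h$.

On that half, $\eta=k^{-3/4}\le1/(4s)$ and
$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\tfrac34\eta\|\nabla\mathcal L(\theta_t)\|^2-\eta\langle\nabla\mathcal L(\theta_t),\xi_t\rangle+s\eta^2\sigma^2.$$
Summing and using (9), we obtain, for large $k$,
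$$\frac1k\sum_t\|\nabla\mathcal L(\theta_t)\|^2\le\frac{4C_1h}{\eta k}+2s\eta\sigma^2+\frac{8\sigma^2\log k}k\le k^{-3/4+\kappa}.\qquad∎$$

### A.6 Proof of Proposition 5.1

Let $X$ be constant. Let $Y$ have density $(1\pm b\operatorname{sign}y)/\sigma$ on $[-\sigma/2,\sigma/2]$, where $b=8\epsilon/\sigma\le1/2$. Then $\mathbb EY=\pm2\epsilon$ and $\nabla\mathcal L(\theta)=\theta\mp2\epsilon$, and (A1)–(A3) hold.

The two sets of $\epsilon$-stationary points are disjoint, so a successful method distinguishes the two distributions. Their Kullback–Leibler divergence is $b\log\frac{1+b}{1-b}\le3b^2$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-3nb^2}$, which rearranges to the claim. ∎
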